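# Expected Hypervolume Improvement Is Expected Improvement, One Objective at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected hypervolume improvement (EHVI) is a standard acquisition function in multi-objective Bayesian optimization. Deng, Sun, Zhang, and Li (2025) proved that, for independent Gaussian objectives, it equals the hypervolume improvement of one transformed point over a transformed point set. We give a simpler proof. On a line parallel to a coordinate axis, their identity is the definition of the scalar expected improvement. Integrating over such lines removes the randomness of one objective, and repeating this step proves the theorem. The proof needs no change of variables, no inclusion–exclusion, and no evaluation of an integral. It applies to all independent integrable objectives, so the batch formula of the same authors follows as a consequence.

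## Introduction

When several objectives are costly to evaluate, multi-objective Bayesian optimization (MOBO) uses a probabilistic model to decide which solution to evaluate next. EHVI (Emmerich, Giannakoglou, and Naujoks 2006) scores a candidate by the average volume that it would add to the region already dominated.

The main theorem of Deng et al. (2025, Theorem 1) says that this average is itself a single hypervolume improvement. Every hypervolume algorithm is therefore also an EHVI algorithm. We know of two arguments for the theorem: the original proof, by a change of variables, and a proof sketch by Emmerich (2026, Appendix B), by inclusion–exclusion. Both treat all $m$ objectives at once. They first compute a formula for EHVI and then recognize that formula as a volume.

If the objectives are treated one at a time, no such formula is needed. Table 1 compares the three arguments.

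| Ingredient | Deng et al. (2025) | Emmerich (2026), sketch | This paper |
|---|---|---|---|
| Fubini–Tonelli theorem | Yes | Yes | Yes |
| Use of independence | Factor a density | Factor each box term | Average coordinates in turn |
| Monotonicity of EI | Strict | Implicit | Weak |
| Identifying a tail integral with EI | Yes | Yes | **No** |
| Change of variables in $\mathbb{R}^m$ | Yes | No | **No** |
| Expanding into signed boxes and reassembling | No | Yes | **No** |

Table 1: Ingredients of the three arguments. EI is the scalar expected improvement.

The paper contains the following results:

- A complete proof of the theorem of Deng et al. from Tonelli's theorem and the definition of EI, valid for arbitrary independent integrable objectives (**Theorem 1**).
- A version in which some of the objectives may be correlated (**Corollary 1**).
- A short deduction of their formula for the batch criterion $q$EHVI (**Theorem 2**).

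## Background

### Bayesian Optimization

With one objective, a candidate is commonly scored by its expected improvement over a threshold (Jones, Schonlau, and Welch 1998). Write $s_+=\max\{s,0\}$.

**Definition 1** (EI). *For an integrable real random variable $y_j$ and $t\in\mathbb{R}$,*
$$\mathrm{EI}_j(t)=\mathbb{E}\,[(y_j-t)_+].\tag{1}$$

The function $\mathrm{EI}_j$ is nonnegative and nonincreasing, because $t\mapsto(y_j-t)_+$ is. For $y_j\sim\mathcal{N}(\mu_j,\Sigma_{jj})$, Deng et al. denote it by $\mathrm{EI}(t,\mu_j,\Sigma_{jj})$.

### Multi-Objective Bayesian Optimization

**Related Works.** Feliot, Bect, and Vazquez (2017) expressed EHVI as the integral of a domination probability over the nondominated region. Zhao, Arróyave, and Qian (2018) evaluated this integral on a box as a product of differences of EI values, and summed over disjoint or signed boxes.

Deng et al. (2025) discovered that the total is one hypervolume improvement. They exchange two $m$-dimensional integrals, factor the inner one into Gaussian tails, find the antiderivatives of these tails, and transport the nondominated region to the resulting coordinates.

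The closest later work is the sketch of Emmerich (2026). It expands the improvement into signed boxes, applies Fubini's theorem to each box, and identifies the tail integrals with the EI transforms. It then observes that the transformed boxes have the same inclusion–exclusion pattern. Proposition 4.4 of that paper also states that a representation of this type exists for truncated Gaussian objectives.

The tools used below are classical. Computing a volume from parallel sections is Cavalieri's principle, and singling out one objective is familiar from slicing algorithms for the hypervolume (While et al. 2006). Replacing independent variables one by one is a standard device in probability, as in Lindeberg's method. Integrals of scalar EI values also occur for the R2 indicator, where the integration is over weight vectors (Emmerich 2026, Theorem 7.1). The contribution here is the observation that the transformation of Deng et al. can be made in a single objective and checked on each line separately.

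**HV and EHVI.** As in Deng et al. (2025), the objectives are maximized and the reference point is $\mathbf{0}$. For $\mathbf{f}\in\mathbb{R}^m$, let $(\mathbf{0},\mathbf{f}]=\prod_{k=1}^m(0,f_k]$. This box is empty if some $f_k\le 0$. Lebesgue measure on $\mathbb{R}^m$ is denoted by $\lambda_m$.

**Definition 2** (HV and HVI). *For finite sets $A,B\subset\mathbb{R}^m$, put $D(A)=\bigcup_{\mathbf{f}\in A}(\mathbf{0},\mathbf{f}]$ and*
$$\mathrm{HV}(A)=\lambda_m(D(A)),\qquad \mathrm{HVI}(B,A)=\mathrm{HV}(A\cup B)-\mathrm{HV}(A)=\lambda_m\big(D(B)\setminus D(A)\big).\tag{2}$$

Closed boxes give the same values, since the coordinate hyperplanes have measure zero.

**Definition 3** (EHVI and $q$EHVI). *The EHVI of a random vector $\mathbf{y}\in\mathbb{R}^m$ over $A$ is $\mathbb{E}[\mathrm{HVI}(\{\mathbf{y}\},A)]$. The $q$EHVI of random vectors $\mathbf{y}^{(1)},\dots,\mathbf{y}^{(q)}$ over $A$ is $\mathbb{E}[\mathrm{HVI}(\{\mathbf{y}^{(1)},\dots,\mathbf{y}^{(q)}\},A)]$.*

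The only outside result used for Theorem 1 is Tonelli's theorem: a nonnegative measurable function on a finite product of $\sigma$-finite measure spaces can be integrated one variable at a time, in any order.

## EHVI As a Hypervolume Improvement, Line by Line

Deng et al. take $\mathbf{y}\sim\mathcal{N}(\boldsymbol{\mu},\boldsymbol{\Sigma})$ and assume throughout that its coordinates are independent (their footnote 3). Their Theorem 1 is thus the Gaussian case of the following statement.

**Theorem 1.** *Let $A=\{\mathbf{f}^{(1)},\dots,\mathbf{f}^{(n)}\}\subset\mathbb{R}^m$, and let $\mathbf{y}=(y_1,\dots,y_m)$ have independent integrable coordinates. Define $\tilde{\mathbf{r}}$ and $\tilde A=\{\tilde{\mathbf{f}}^{(1)},\dots,\tilde{\mathbf{f}}^{(n)}\}$ by*
$$\tilde r_j=\mathrm{EI}_j(0),\qquad \tilde f^{(i)}_j=\tilde r_j-\mathrm{EI}_j\big(f^{(i)}_j\big).\tag{3}$$
*Then*
$$\mathbb{E}\,[\mathrm{HVI}(\{\mathbf{y}\},A)]=\mathrm{HVI}(\{\tilde{\mathbf{r}}\},\tilde A).\tag{4}$$

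*Proof.* Choose $j$, and hold the coordinates of $\mathbf{y}$ other than $y_j$ at arbitrary fixed values. Let $\mathbf{y}'$ be $\mathbf{y}$ with $y_j$ replaced by $\tilde r_j$. Let $A'$ be $A$ with $T(t)=\tilde r_j-\mathrm{EI}_j(t)$ applied to the $j$-th coordinate of each point. It suffices to show, for every finite $A$, that
$$\mathbb{E}_{y_j}[\mathrm{HVI}(\{\mathbf{y}\},A)]=\mathrm{HVI}(\{\mathbf{y}'\},A').\tag{5}$$
Indeed, by independence we may average over $y_1,\dots,y_m$ in turn, and these $m$ uses of (5) change $(\mathbf{y},A)$ into $(\tilde{\mathbf{r}},\tilde A)$.

Regard the $j$-th axis as vertical. The boxes $(\mathbf{0},\mathbf{y}]$ and $(\mathbf{0},\mathbf{y}']$ have the same base $W=\prod_{k\ne j}(0,y_k]$. Above a point $\mathbf{w}\in W$, the set $D(A)$ occupies the interval $(0,h(\mathbf{w})]$, where
$$h(\mathbf{w})=\max\big(\{0\}\cup\{f_j:\mathbf{f}\in A,\ f_k\ge w_k\text{ for all }k\ne j\}\big).$$
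Since $T$ is nondecreasing and $T(0)=0$, the set $D(A')$ occupies $(0,T(h(\mathbf{w}))]$. Also $\tilde r_j-T=\mathrm{EI}_j\ge0$. Hence, by Tonelli's theorem and (1),
$$\mathbb{E}_{y_j}[\mathrm{HVI}(\{\mathbf{y}\},A)]
=\int_W\mathbb{E}\big[(y_j-h(\mathbf{w}))_+\big]\,\mathrm{d}\mathbf{w}
=\int_W\big(\tilde r_j-T(h(\mathbf{w}))\big)_+\,\mathrm{d}\mathbf{w}
=\mathrm{HVI}(\{\mathbf{y}'\},A').\qquad\square$$

The process can also be stopped before all objectives have been treated.

**Corollary 1.** *Let $J\subset\{1,\dots,m\}$. Suppose that the $y_j$ with $j\in J$ are integrable, mutually independent, and jointly independent of $(y_k)_{k\notin J}$. Then EHVI is unchanged when $y_j$ is replaced by $\tilde r_j$, and every $f^{(i)}_j$ by $\tilde f^{(i)}_j$, for all $j\in J$. The remaining objectives may have any joint distribution.*

*Proof.* Fix $(y_k)_{k\notin J}$, apply (5) once for each $j\in J$, and average over the fixed coordinates. $\square$

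Several points deserve comment:

- **A picture of the proof.** Think of $D(A)$ as a terrain, and of the improvement as water filled to the random level $y_j$ in a tank with base $W$. Over ground of height $h$, the mean depth is $\mathrm{EI}_j(h)$. The transformation (3) fixes the water level at $\tilde r_j$ and moves the ground to exactly $\mathrm{EI}_j(h)$ below it.
- **Degenerate cases.** Ties, dominated points, negative coordinates, atoms and zero variances need no separate treatment. The function $h$ is a step function, so it is measurable. If $W$ is empty, both sides of (5) vanish. If $m=1$, then $W$ is a single point of mass one.
- **Independence cannot be dropped from (4).** Take $A=\{(\tfrac12,\tfrac12)\}$ and jointly Gaussian standard normal variables $y_1,y_2$ with correlation $\rho<1$. The left side of (4) is at least $\mathbb{E}[(y_1)_+(y_2)_+]-\tfrac14$, which tends to $\tfrac14$ as $\rho\to1$. The right side is at most $\tilde r_1\tilde r_2=\tfrac1{2\pi}<\tfrac14$.

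## $q$EHVI As a Consequence of the One-Point Formula

A minimum of Gaussian variables is generally not Gaussian, but Theorem 1 still applies to it. This yields the batch formula.

**Theorem 2.** *Let $A=\{\mathbf{f}^{(1)},\dots,\mathbf{f}^{(n)}\}\subset\mathbb{R}^m$. Let $\mathbf{y}^{(1)},\dots,\mathbf{y}^{(q)}$ be integrable random vectors such that the $m$ vectors $(y^{(1)}_j,\dots,y^{(q)}_j)$, $1\le j\le m$, are independent. For nonempty $I\subset\{1,\dots,q\}$, define $\hat{\mathbf{r}}(I)$ and $\hat A(I)=\{\hat{\mathbf{f}}^{(i)}(I)\}_{i=1}^n$ by*
$$M_{I,j}(t)=\mathbb{E}\Big[\big(\min_{l\in I}y^{(l)}_j-t\big)_+\Big],\qquad \hat r_j(I)=M_{I,j}(0),\qquad \hat f^{(i)}_j(I)=\hat r_j(I)-M_{I,j}\big(f^{(i)}_j\big).$$
*Then*
$$\mathbb{E}\big[\mathrm{HVI}(\{\mathbf{y}^{(1)},\dots,\mathbf{y}^{(q)}\},A)\big]=\sum_{\emptyset\ne I\subset\{1,\dots,q\}}(-1)^{|I|+1}\,\mathrm{HVI}(\{\hat{\mathbf{r}}(I)\},\hat A(I)).\tag{6}$$

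*Proof.* Let $\mathbf{z}^I$ be the coordinatewise minimum of the $\mathbf{y}^{(l)}$ with $l\in I$. The sets $(\mathbf{0},\mathbf{y}^{(l)}]\setminus D(A)$ with $l\in I$ intersect in $(\mathbf{0},\mathbf{z}^I]\setminus D(A)$. Inclusion–exclusion over the batch therefore gives
$$\mathrm{HVI}(\{\mathbf{y}^{(1)},\dots,\mathbf{y}^{(q)}\},A)=\sum_{I\ne\emptyset}(-1)^{|I|+1}\,\mathrm{HVI}(\{\mathbf{z}^I\},A).$$
Each $\mathbf{z}^I$ has independent integrable coordinates, whose EI functions are the $M_{I,j}$. Take expectations and apply Theorem 1 to each term. $\square$

Two remarks relate this to earlier work:

- For a Gaussian batch, $M_{I,j}(t)$ is the quantity $q\mathrm{MinEI}(t,\boldsymbol{\mu}^{(j)}_I,\boldsymbol{\Sigma}^{(j)}_{I\times I})$ of Deng et al. (2025), and (6) is their Theorem 2.
- Inclusion–exclusion over the batch is due to Daulton, Balandat, and Bakshy (2020). It enters here only to produce the alternating sum in the statement.

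## Example

The steps of the proof can be followed by hand. Let $A=\{(1,3),(3,1)\}$, and let $y_1,y_2$ be independent and uniform on $\{2,4\}$. In both objectives, $\tilde r_j=3$, $T(1)=1$ and $T(3)=\tfrac52$. Table 2 shows the two uses of (5).

| Stage | Point set | Equally likely candidates | HVI values | Mean |
|---|---|---|---|---|
| Start | $(1,3),(3,1)$ | $(2,2),(4,2),(2,4),(4,4)$ | $1,\ 4,\ 4,\ 11$ | $5$ |
| After $j=1$ | $(1,3),(\tfrac52,1)$ | $(3,2),(3,4)$ | $\tfrac52,\ \tfrac{15}2$ | $5$ |
| After $j=2$ | $(1,\tfrac52),(\tfrac52,1)$ | $(3,3)$ | $5$ | $5$ |

Table 2: Each step replaces consecutive pairs of HVI values by their averages.

## Conclusion

The representation of EHVI found by Deng et al. is the definition of EI, applied along the lines parallel to each axis in turn. The only geometric fact required is that a nondecreasing change of heights keeps the tallest box above each point tallest. The argument uses nothing specific to the Gaussian distribution, so it also gives the batch formula and allows independent objectives to be averaged out when the others are correlated.
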